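# A square-root exponent for exact outer approximation in quasi-concave minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a quasi-concave function of $q$ linear forms under linear constraints. Outer approximation methods stop when a minimizer of their relaxation is feasible. Let $K$ be the least number of cuts that forces this. The known Benson-type algorithms can need exponentially many iterations even if $q=3$ and $K\le4$. For every fixed $q$, we give an algorithm that finds an exact optimal solution with $K^{O(\sqrt q)}L$ linear programs in expectation, where $L$ bounds the encoding length of a facet of the image of the feasible set. In the oracle model this exponent is optimal up to a constant factor. The main step is a theorem on arbitrary real points and half-spaces in $\mathbb R^q$: an incidence graph of density $\eta$ contains a complete bipartite subgraph of density $\Omega(\eta^{20\sqrt{q+1}})$.

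**Keywords:** global optimization, outer approximation, oracle complexity, incidence geometry

**MSC Classification:** 90C26, 90C60, 52C10

## 1 Introduction

This article deals with the problem
$$\min f(Px)\quad\text{s.t.}\quad Ax\ge b, \tag{QCP}$$
where $f:\mathbb R^q\to\mathbb R\cup\{\pm\infty\}$ is quasi-concave and $A,b,P$ are rational. We write $Q=\{Px\mid Ax\ge b\}$ and denote the optimal value by $f^*$. Already for $q=2$, the polyhedron $Q$ can have exponentially many facets, and the problem is NP-hard [18].

Ciripoi, Löhne and Weißing [7] solve (QCP) by modifications of Benson's algorithm. They maintain an outer approximation, select a vertex minimizing $f$, and stop if it is feasible. Each further cut costs one linear program. The approach pays off because a few cuts may suffice.

To measure this, call a finite set of linear inequalities valid for $Q$ a *certificate* if each of its solutions $y$ with $f(y)\le f^*$ belongs to $Q$. Let $K\ge1$ be the least size of a nonempty certificate.

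**Example 1** (linear multiplicative programming [23]). Let $f(y)=y_1\cdots y_q$ on the positive orthant and $f=-\infty$ elsewhere. A certificate describes a polyhedron containing $Q$ that stays above the surface $y_1\cdots y_q=f^*$, except at optimal points. Facets of $Q$ far from this surface need not be known.

**Example 2** (DC programming with a polyhedral component [16]). To minimize $g-h$ with $g$ polyhedral, one minimizes $r-h(z)$ over the epigraph of $g$. A certificate consists essentially of affine minorants of $g$ whose maximum exceeds $h+f^*$ away from the optimal solutions.

We ask how many linear programs are needed when one does not know which cuts matter. The answer is $K^{\Theta(\sqrt q)}$, up to a factor linear in the encoding length (Theorems 4 and 16). For large $q$ this is far below the number of vertices a certificate can have, which is of order $K^{\lfloor q/2\rfloor}$.

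Our method keeps weights on all conceivable cuts. It tests a short list of inequalities, chosen so that an invalid one rules out much weight, while the valid ones cut off every point that violates much weight. The existence of the list follows from a theorem on points and half-spaces (Theorem 6). That theorem has to hold at every precision, since $L$ need not be bounded in terms of $K$.

Earlier guarantees for (QCP) and related problems refer to the size of the whole image [5] or to an accuracy parameter [19, 21]. Comparisons with the best possible set of queries are known for bi-objective problems [9], Lipschitz optimization [2] and planar convex bodies [14]. Our reweighting scheme is due to Clarkson [8], and queries at centerpoints appear in [14]. For points and half-spaces, the density theorem of Fox, Pach and Suk [12] and the incidence bounds of Chan and Har-Peled [6] correspond to exponents linear in $q$. For points and hyperplanes a linear exponent is necessary [1].

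Section 2 collects tools. Section 3 states the main result and examines the algorithms of [7]. Section 4 contains the algorithm, Section 5 the proof of the geometric theorem, and Section 6 the lower bound.

## 2 Preliminaries

Multiplicative constants may depend on the dimension. Constants in exponents of the form $O(\sqrt q)$ are absolute. We use three known results.

**(A) Sampling** [13]. With probability at least $1-\theta$, a sample of $O(\theta^{-1}\log(2/\theta))$ independent points meets every half-space of measure at least $\theta$. With probability at least $1/2$, a sample of $O(\theta^{-3})$ points estimates the measures of all half-spaces within $\theta$.

**(B) Partitions.** A hyperplane *splits* a set that has points strictly on both sides. For all large $N$, the support of any finitely supported probability measure on a space of dimension at most $k$ can be partitioned into at most $N$ classes, such that the classes split by any hyperplane have total measure at most $N^{-1/(k+1)}$.

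This is a weak form of Matoušek's theorem [17], which gives $O(r)$ classes of nearly equal size, of which $O(r^{1-1/k})$ are split. To allow weights, make points of mass at least $1/r$ singletons, replace the others by copies, and assign each of them to the class of a random copy. This loses a logarithm.

**(C) Isotropic position** [3, 11]. Suppose that any $d$ of finitely many vectors in $\mathbb R^d$ are independent, and that each has probability less than $1/d$. After an invertible linear map and rescaling to unit length, $\mathbb E\langle x,u\rangle^2=1/d$ for all unit vectors $u$.

For a finite set $A$ of unit vectors in $\mathbb R^d$, put $|u|_A=\max_{x\in A}|\langle x,u\rangle|$. A *slab of width $t$* is a set $\{x\mid|\langle x,u\rangle|\le t\}$ with $\|u\|=1$. The *semiaxes* of $A$ are those of the John ellipsoid $\mathcal E$, which satisfies $\mathcal E\subseteq\operatorname{conv}(\pm A)\subseteq\sqrt d\,\mathcal E$. With $\mathbb B$ the unit ball and $\ell\ge1$, set
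$$\Phi_\ell(A)=\ln\frac{\operatorname{vol}(\operatorname{conv}(\pm A)+e^{-\ell}\mathbb B)}{\operatorname{vol}(e^{-\ell}\mathbb B)}\in[0,2d\ell].$$

**Lemma 3.** *Let $\emptyset\ne A'\subseteq A$, $\|u\|=1$ and $t\ge e^{-\ell}$. If $|u|_{A'}\le t$ and $|u|_A\ge\Lambda t$, then $\Phi_\ell(A)-\Phi_\ell(A')\ge\ln(\Lambda/2d)$.*

*Proof.* Let $v$ be the $(d-1)$-volume of the section of the smaller body by $u^\perp$. By Brunn's theorem this body has volume at most $4tv$. The larger body contains a bipyramid over the section, of volume at least $2\Lambda tv/d$. ∎

## 3 Problem formulation

We assume that $Q$ is a nonempty polytope. Under the assumptions of [7] this can be arranged by adding a large box, which increases $K$ by at most $2q$.

Let $L\ge1$ be such that $Q$ is described by inequalities with integer coefficients of absolute value at most $2^L$. A value of $L$ polynomial in the input size is known in advance [22, Chapter 10]. The function $f$ is used only through comparisons of its values, and no monotonicity cone is required.

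**Theorem 4.** *For every fixed $q$ there is a randomized algorithm that returns an optimal solution of (QCP) after solving*
$$O\big(K^{40\sqrt{q+1}}\,L\log 2K\big)$$
*linear programs in expectation. It need not know $K$. Its expected running time is polynomial in $K$ and the input size.*

The algorithms of [7] admit no bound of this kind. The following construction adapts the classical slow example for Kelley's method [20] and uses the sawtooth representation of the parabola [24].

**Proposition 5.** *For $p\ge4$ there is an instance with $q=3$, $K\le4$, concave $f$ and size polynomial in $p$, on which Algorithms 2 and 4 of [7] need at least $2^p/36$ iterations.*

*Proof.* Put $\sigma=4^{-p-1}$. Take the constraints $0\le x_0\le1$ and $0\le x_j\le\min\{2x_{j-1},2-2x_{j-1}\}$ for $j=1,\dots,p$, and let
$$Px=\Big(1-x_0,\ x_0-\sum_{j=1}^p4^{-j}x_j,\ \sigma x_0\Big).$$
By induction on $p$, the least second coordinate for $x_0=s$ is the linear interpolant of $s^2$ at the multiples of $2^{-p}$. It lies between $s^2$ and $s^2+\sigma$. Set
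$$\psi(y)=y_2-\max\{1-y_1,0\}^2,\qquad f(y)=y_3+\tfrac\sigma2\psi(y).$$
The inequalities $0\le y_1\le1$, $y_2\ge0$, $y_3\ge\sigma(1-y_1)$ form a certificate, with optimal point $(1,0,0)$. We run the algorithms with ordering cone and initial approximation $\mathbb R^3_+$, and with $c=(1,1,1)$.

Call a cut *vertical* if it does not involve $y_3$. Consider the points $(1-s,s^2-4\sigma,0)$ with $s\in[1/16,1/8]$. If a valid vertical cut removes the points for $s$ and $s'$, evaluation at the midpoint gives $(s-s')^2<20\sigma$. So fewer than $2^p/36$ vertical cuts leave one of these points. The first cut of the dual algorithm has normal $c$ and removes none of them.

While such a point remains, the selected vertex $t$ has $\psi(t)\le-4\sigma$. Since $\psi(t+zc)\le\psi(t)+3z$, the ray $t+zc$ enters $Q+\mathbb R^3_+$, or any inner approximation of it, at some $z>\sigma$. As $y_3\le\sigma$ on $Q$, every supporting hyperplane at the entry point is vertical. The primal algorithm cuts with such a hyperplane of $Q+\mathbb R^3_+$. The dual selection rule takes as its next weight the normal of such a hyperplane of the inner approximation. In both cases the next cut is vertical. ∎

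## 4 Reweighting algorithm for QCP

### 4.1 Short lists of inequalities

The following result is proved in Section 5.

**Theorem 6.** *For every $q$ there is $c>0$ with the following property. Let $\mu$ and $\lambda$ be finitely supported probability measures on points and on half-spaces of $\mathbb R^q$. Suppose that the incident pairs have product measure at least $\eta>0$. Then there are a set $A$ of points and a set $B$ of half-spaces, each of which contains $A$, with*
$$\mu(A)\lambda(B)\ge c\,\eta^{m},\qquad m=20\sqrt{q+1}.$$

In particular, $n$ points and $n$ half-spaces whose incidence graph contains no $K_{k,k}$ have $O(k^{1/m}n^{2-1/m})$ incidences. The corresponding exponent of $n$ in [6] is $2-2/(\lfloor q/2\rfloor+1)$.

A point $y$ *violates* an affine function $h$ if $h(y)<0$.

**Lemma 7.** *Let $R$ be a multiset of $s\ge2$ affine functions on $\mathbb R^q$, and put $\delta=c\eta^m/(q+2)$. There is a list of $O(\delta^{-1}\log s)$ affine functions such that:*

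*(a) a point violating at least $\eta s$ members of $R$ violates a member of the list;*

*(b) a point violating a member of the list violates at least $\delta s$ members of $R$.*

*For fixed $q$ and rational $R$, the list can be computed in polynomial time.*

*Proof.* There are $O(s^q)$ sets of the form $V=\{h\in R\mid h(y)<0\}$. We cover those with $|V|\ge\eta s$, where $h$ covers $V$ if $h\in\operatorname{conv}V$. This gives (a).

Apply Theorem 6 to $R$ and to one point $y$ for each uncovered set. It yields $R'\subseteq R$ with $|R'|\ge c\eta^ms$ that is contained in a fraction $c\eta^m$ of these sets. A centerpoint of $R'$ in the coefficient space $\mathbb R^{q+1}$ covers all of them. It has *depth* at least $\delta s$, meaning that every closed half-space containing it contains at least $\delta s$ members of $R$. This gives (b).

Hence the greedy choice among points of depth at least $\delta s$ finishes in $O(\delta^{-1}\log s)$ steps. Depth and coverage are constant on the cells of the arrangement of hyperplanes spanned by $R$ in its affine hull. So it suffices to examine one point per cell. ∎

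### 4.2 The algorithm

Let $\Omega$ be the set of affine functions with integer coefficients in $[-2^L,2^L]$. Then $\ln|\Omega|=O(L)$.

> **Algorithm 1** (with parameter $k$).
>
> Put $\eta=1/(8k)$ and take $\delta\le\eta$ from Lemma 7. Give each member of $\Omega$ weight $1$. Let $\mathcal O$ be a bounding box of $Q$. Repeat:
>
> 1. Draw a sample $R$ of size $O(\delta^{-3})$ according to the weights, and compute the list of Lemma 7.
> 2. For each $h$ in the list, minimize $h(Px)$ subject to $Ax\ge b$. If the minimum is nonnegative, add $h\ge0$ to $\mathcal O$. Otherwise give weight $0$ to all members of $\Omega$ violated by the optimal point $Px$.
> 3. Choose a vertex $t$ of $\mathcal O$ minimizing $f$. If $t=Px$ for some feasible $x$, return $x$.
> 4. If the members of $\Omega$ violated by $t$ carry at most a fraction $1/(4k)$ of the total weight, double their weights.

*Proof of Theorem 4.* Since $\mathcal O\supseteq Q$, quasi-concavity gives $f(t)\le f^*$. So a returned point is optimal.

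By linear programming duality, each inequality of a certificate is implied by at most $q$ members of $\Omega$ that are valid for $Q$. Hence there is a certificate $\Omega^*\subseteq\Omega$ of size at most $qK$. Assume first that $k\ge qK$.

Let $\omega(h)$ be the weights and $W$ their sum. The weights on $\Omega^*$ never decrease, so
$$\ln W-\frac1k\sum_{h\in\Omega^*}\ln\omega(h)\ge0 .$$
This potential starts at $\ln|\Omega|$. In Step 4 we have $t\notin Q$ and $f(t)\le f^*$, so $t$ violates a member of $\Omega^*$. A doubling therefore lowers the potential by at least $(\ln2-1/4)/k\ge\delta$. Step 2 never raises it.

With probability at least $1/2$, the sample estimates the fraction of weight violated by every point within $\delta/2$. Suppose it does. If some minimum in Step 2 is negative, Lemma 7(b) shows that a fraction $\delta/2$ of the weight is removed. Otherwise Lemma 7(a) shows that $t$ violates at most a fraction $\eta+\delta/2\le1/(4k)$, and a doubling takes place. The expected number of rounds is thus $O(L/\delta)$. Each round solves $O(\delta^{-1}\log2k)$ linear programs.

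The weights are constant on the cells of the arrangement of hyperplanes $\{h\mid h(y)=0\}$, where $y$ runs through the points used so far. Lattice points in these cells can be counted in polynomial time [4], and hence sampled by bisection. The listed functions and the vertices of $\mathcal O$ have encoding length $O(L)$. So a round takes polynomial time.

Finally, try $k=1,2,4,\dots$, and stop each run after twice the above bound on the expected number of rounds. Once $k\ge qK$, a run succeeds with probability at least $1/2$. A sufficiently large constant number of runs for each $k$ makes the expected costs a convergent geometric series. ∎

## 5 Points and half-spaces

We prove Theorem 6 by induction on the dimension. The idea is borrowed from Terracini's tangential projections [25]. Suppose that the partners of a typical element lie very close to a subspace of codimension $w$. Conditioning on that element then lowers the dimension by about $w$. If $w$ is maximal, the configuration behaves like a $w$-dimensional one, and the conditioning costs only $O(w/m)$ in the exponent $m$. The recursion $m_d-m_{d-w}\approx w/m_d$ leads to $m_d\approx\sqrt d$.

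Notation in this section is local. We put $m_d=20\sqrt d$ and $\alpha=1/m_d$.

### 5.1 Regular configurations

A *configuration* in $\mathbb R^d$ consists of:

- finite sets $X,Y$ whose elements are labelled by vectors of $\mathbb R^d$;
- probability measures $\mu$ on $X$ and $\lambda$ on $Y$ with full support;
- a probability measure $\pi$ on $X\times Y$ with $\langle x,y\rangle<0$ on its support.

*Area* means the measure $a=\mu\times\lambda$. A *rectangle* is a set $A\times B$. For a family $\mathcal R$ of disjoint nonempty rectangles and $\gamma>0$, put
$$E_{\alpha,\gamma}(\mathcal R)=\sum_{R\in\mathcal R}\pi(R)^{1+\gamma}a(R)^{-\gamma(1-\alpha)}.$$
Hölder's inequality gives
$$\pi\Big(\bigcup\mathcal R\Big)^{1+\gamma}\le E_{\alpha,\gamma}(\mathcal R)\,\Big(|\mathcal R|^{\alpha}\,a\Big(\bigcup\mathcal R\Big)^{1-\alpha}\Big)^{\gamma}. \tag{1}$$

The configuration is *$(\alpha,\gamma,C)$-regular* if $E_{\alpha,\gamma}\le C$ for all families. Conditioning $\pi$ on an event of probability $p$ only multiplies $C$ by $p^{-1-\gamma}$. Applying (1) to rectangles $A\times Y$ and $X\times B$, and then Fubini's theorem, gives the following.

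**(R)** In a regular configuration, a set of measure at least $c$ under the product of the marginals of $\pi$ has area at least $c'(c,\alpha,\gamma,C)>0$.

**Proposition 8.** *For all $d,\gamma,C$ there is $c>0$ such that, in every $(1/m_d,\gamma,C)$-regular configuration in $\mathbb R^d$, the pairs with $\langle x,y\rangle\le0$ have measure at least $c$ under the product of the marginals of $\pi$.*

*Proof of Theorem 6.* Shift the half-spaces slightly, preserving the incidences, so that no point lies on a boundary. Use homogeneous coordinates, so that $d=q+1$, and let $\pi$ be area conditioned on incidence.

Choose a family of rectangles of positive probability that maximizes $E_{\alpha,1}$. Each member, with the normalized restrictions of $\mu,\lambda,\pi$, is $(\alpha,1,1)$-regular, since otherwise it could be subdivided profitably. The maximum is at least $1$, so some member $R$ has $\pi(R)\ge a(R)^{1-\alpha}$. Since $\pi(R)\le a(R)/\eta$, we obtain $a(R)\ge\eta^{m_d}$.

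By Proposition 8 and (R), incidences fill a constant fraction $c'$ of $R$. Apply (B) to the points of $R$, with $N^{-1/(q+1)}\le c'/2$. Then some class, together with the half-spaces containing it, has area at least $c'a(R)/(2N)$. ∎

For $d=1$, the negative pairs form two rectangles, and Proposition 8 holds with $c=1/4$. From now on, suppose that it holds below $d$ and fails in dimension $d$.

### 5.2 Passage to a limit

Take an ultraproduct of counterexamples with $c\to0$. We use transfer, overspill and Loeb measure [15]. The sets and maps that we choose are internal. "Finite" means bounded by a standard number. "Positive measure", "null" and "almost surely" refer to Loeb measure. Probabilities refer to $\pi$ unless stated otherwise. We make three normalizations.

*Positivity.* Let $\pi_X,\pi_Y$ be the marginals. Condition $\pi$ on the event $\mu(x)\le4\pi_X(x)$, $\lambda(y)\le4\pi_Y(y)$, which has probability at least $1/2$, and replace $\mu,\lambda$ by the old marginals. Regularity persists with a new standard constant. Now $\langle x,y\rangle>0$ outside a set of infinitesimal area. The marginals of $\pi$ are bounded by finite multiples of $\mu$ and $\lambda$. Hence each single element has infinitesimal probability.

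*Ergodicity.* Consider the events that agree almost surely both with an event depending only on $x$ and with one depending only on $y$. This $\sigma$-algebra has an atom. Otherwise, for each finite $n$, there would be $n$ rectangles with disjoint sides, each of probability about $1/n$. Half of them have both sides of measure at most $4/n$, which contradicts (1) for large $n$. We condition on an atom. Then every random variable that is almost surely a function of $x$ and also of $y$ is constant.

*Position.* Perturb the labels, keeping all strict signs, so that any $d$ labels on either side are independent. Apply (C) to the marginal of $x$, apply the inverse transpose to $Y$, and scale all labels to unit length. Then the standard part of $x$ does not lie almost surely in a proper subspace.

Note that $\langle x,y\rangle$ is almost surely infinitesimal. Otherwise two small caps would form a negative rectangle of positive area.

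The induction hypothesis enters through the next lemma. For $1\le d'<d$ put
$$\Delta=m_d-m_{d'}\ge200\alpha(d-d').$$

**Lemma 9.** *There are standard constants $c_1\in(0,1/2]$ and $k_1$ with the following property. Let $Y_1,\dots,Y_n$ be disjoint, and let $F\subseteq X'\times\bigcup Y_j$ have $\pi(F)>0$. Suppose that each $X'\times Y_j$ has new labels in $\mathbb R^{d'}$ whose products are negative on $F$. Let $\Psi$ be a monotone function on subsets of $X$ with values in $[0,J]$.*

*Then there are disjoint rectangles $R=A\times B$, each inside some $X'\times Y_j$, of total area at least*
$$\big(e^{-J}\pi(F)/k_1\big)^{k_1}\,n^{-1/\Delta}.$$
*If $\pi_R$ is $\pi$ conditioned on $F\cap R$, and $\nu_R$ is the product of its marginals, then:*

*(a) the pairs with nonpositive new product have $\nu_R$-measure at least $2c_1$;*

*(b) $\Psi(A')>\Psi(A)-1$ whenever $A'\subseteq A$ and $\pi_R(A'\times B)\ge c_1$;*

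*(c) a subset of $R$ of $\nu_R$-measure at least $c_1/2$ has area at least $a(R)/k_1$.*

*Proof.* Put $\beta=1/m_{d'}$ and $p(R)=\pi(F\cap R)$. Choose $\gamma'\in(0,1]$ so small that $u=\gamma'\beta/(\gamma\alpha)$ and $v=\gamma'\beta\Delta$ satisfy $u+v\le1$. Let $2c_1$ be the constant of Proposition 8 for $d',\gamma',1$, and take $\kappa>2\ln(1/c_1)$.

Among families of disjoint rectangles with $p(R)>0$ inside the sets $X'\times Y_j$, maximize
$$\sum_{R=A\times B}p(R)^{1+\gamma'}a(R)^{-\gamma'(1-\beta)}e^{-\kappa\Psi(A)} .$$
Since $\Psi$ is monotone, each member of an optimal family is $(\beta,\gamma',1)$-regular for $\pi_R$. This gives (a) and (c). If (b) failed, replacing $R$ by $A'\times B$ would increase the sum.

By (1), applied to the sets $X'\times Y_j$, the maximum is at least $e^{-\kappa J}\pi(F)^{1+\gamma'}n^{-\beta\gamma'}$. On the other hand,
$$p^{1+\gamma'}a^{-\gamma'(1-\beta)}=\big(p^{1+\gamma}a^{-\gamma(1-\alpha)}\big)^u\,a^v\,p^{1-u-v}.$$
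By Hölder's inequality and regularity, the maximum is at most $C^u(\sum a(R))^v$. Comparing the two bounds gives the area estimate. ∎

We will twice use the following labels. Let $y'$ be a vector assigned to $y$. Suppose that $y'$ is within $e^{-\ell}$ of a subspace $V$, and that $\langle x,y'\rangle\le e^{-\ell}$ on $F$. With $\Pi_V$ the orthogonal projection, take
$$x\mapsto(\Pi_Vx,1),\qquad y\mapsto(\Pi_Vy',-3e^{-\ell}). \tag{2}$$
These labels have dimension $\dim V+1$ and negative products on $F$. A nonpositive product implies $\langle x,y'\rangle\le4e^{-\ell}$.

### 5.3 Precision reached by finite partitions

For partitions of $X$ and $Y$, let $A(x)$ and $B(y)$ be the classes containing $x$ and $y$. Put $M(A,B)=\max_{A\times B}|\langle x,y\rangle|$. We call $\ell\ge1$:

- *$(H,\theta)$-resolved* if partitions with at most $e^H$ classes each give $M(A(x),B(y))\le e^{-\ell}$ with probability at least $1-\theta$;
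- *$(H,\theta)$-thin* if the union of at most $e^H$ slabs of width $e^{-\ell}$ contains $y$ with probability at least $\theta$, or the same holds for $x$;
- *admissible* if, for every standard $\theta>0$, it is $(H,\theta)$-resolved with some finite $H$.

Classes of small diameter show that every finite $\ell$ is $(O(\ell),\theta)$-resolved. By general position, the admissible numbers have an upper bound.

**Lemma 10.** *For every standard $\theta>0$ there is a standard $C_\theta$ such that, if $H\ge1$ is finite and $\ell$ is $(H,\theta)$-thin, then $2\ell$ is $(C_\theta H,\theta)$-resolved.*

*Proof.* Suppose not. Counterexamples for growing constants have growing $\ell$. Overspill therefore gives infinite $C'$ and $\ell$, and some $H\ge1$, with these properties: $\ell$ is $(H,\theta)$-thin, $2\ell$ is not $(C'H,\theta)$-resolved, and the nonpositive pairs have area at most $e^{-C'H}$.

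Call a partition *moderate* if it has at most $e^{kH}$ classes for some standard $k$. Starting from the slabs, choose a sequence of successively finer moderate partitions of $X$ and $Y$ along which the standard part of
$$\mathbb E\big[\Phi_{6\ell}(A(x))+\Phi_{6\ell}(B(y))\big]/\ell$$
tends to its infimum over moderate partitions.

Fix a standard $\varepsilon\in(0,1)$. We claim that, with probability tending to $1$, the classes $A,B$ and $M=M(A,B)$ satisfy either $M<e^{-4\ell}$ or
$$\{u\mid|u|_A\le e^{-5\varepsilon\ell}M\}\subseteq\operatorname{conv}(\pm B)\subseteq\{u\mid|u|_A\le M\}. \tag{3}$$

Fix a member of the sequence and standard numbers $k'\gg k\gg1$. From each class $A$, repeatedly remove subsets of measure at least $e^{-k'H}$ that lie in a slab $|\langle x,u\rangle|\le e^{-\varepsilon\ell}|u|_A$ with $|u|_A\ge e^{-5\ell}$. Do the same on $Y$, and call the remainders $A^\circ,B^\circ$. The pieces form a moderate refinement. By Lemma 3, the removed probability tends to $0$ along the sequence, whatever $k'$ is. For large $k$ we may also ignore the pairs with $\pi(A^\circ\times B^\circ)<e^{-kH}$.

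Consider a remaining pair with $M\ge e^{-4\ell}$. Outside a set of measure $e^{-k'H}$, every $y\in B^\circ$ has $|y|_A\ge e^{-\varepsilon\ell}M$. Consequently $\langle x,y\rangle\ge e^{-2\varepsilon\ell}M$ on $A^\circ\times B^\circ$, outside a set of area $3e^{-k'H}$. By averaging, some $y_0\in B^\circ$ satisfies this inequality for all $x$ in a set $X'\subseteq A^\circ$ with $\pi(X'\times B^\circ)\ge e^{-kH}/2$.

The second inclusion in (3) is clear. If the first fails, separation gives $u,\xi$ with $|u|_A\le e^{-5\varepsilon\ell}M$ and $\langle\xi,u\rangle=1\ge|\xi|_B$. Put $\bar y=y-\langle\xi,y\rangle u$, and relabel $y$ by
$$\bar y-e^{-5\varepsilon\ell/2}\,\bar y_0\in\xi^\perp .$$
On $X'\times B^\circ$, negative products stay negative, and products of size at least $e^{-2\varepsilon\ell}M$ stay positive. Lemma 9 with $d'=d-1$ and $\Psi=0$ shows that the nonpositive pairs have area at least $e^{-O(kH)}$. This is impossible for large $k'$, and the claim follows.

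Let $s_1\ge\dots\ge s_d$ be the semiaxes of $A(x)$. The numbers $\min\{3,\operatorname{st}(-\ln s_i/\ell)\}$ increase along the sequence to limits $a_i(x)$. Define $b_i(y)$ likewise. Then $a_1=b_1=0$. In either alternative of the claim, the exponents of the two shortest semiaxes agree up to $5\varepsilon$. Hence $a_d=b_d$ almost surely, and this is a constant $t$ by ergodicity. Thinness gives $t\ge1$. If $t=3$, then $2\ell$ would be resolved by moderate partitions. So $t<3$.

Now (3) gives $a_i=t-b_{d+1-i}$, so all $a_i$ are constant. Choose $j$ with $a_j<a_{j+1}$. Because of this gap, the standard part of the span of the $j$ longest axes of $A(x)$ is eventually constant along the sequence. By (3), it equals the standard part of the span of the $j$ shortest axes of $B(y)$. It is therefore almost surely a fixed proper subspace. It contains the standard part of $x$, since $a_{j+1}>0$. This contradicts our choice of position. ∎

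A number that is $(H,\theta)$-resolved with $\theta\le1/2$ is $(H,1/2)$-thin. If $H$ is finite, Lemma 10 shows that this number and its double are admissible.

**Corollary 11.** *No event $F$ of positive probability has the following property, where $\theta=\operatorname{st}\pi(F)/4$:*

*For every standard $j$, all sufficiently large finite $H$ and all sufficiently large admissible $\ell$: if $\ell$ is $(H,\theta)$-resolved, then $\ell/2$ is $(2^{-j}H,\theta)$-thin.*

*Proof.* Take $2^j\ge2C_\theta$. By Lemma 10, $H$ can then be halved repeatedly. So there is one finite $H_0$ for which all admissible numbers are $(H_0,\theta)$-resolved. The admissible numbers would thus form a nonempty bounded internal set closed under doubling, which is impossible. ∎

### 5.4 Classes with constant signs

Put $g=\lfloor m_d/2\rfloor$.

**Lemma 12.** *Let $\ell_1$ be admissible and $\theta>0$ standard. There are finitely many subspaces of dimension less than $g$ such that $x$ is within $e^{-\ell_1}$ of one of them with probability at least $1-\theta$. The same holds for $y$.*

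*Proof.* Suppose not. Then $g\le d$ and $\ell_1$ is infinite. By exhaustion, there is $X_1\subseteq X$ of positive probability that meets each such neighbourhood in a $\mu$-null set. Every $A\subseteq X_1$ of positive measure then has $g$ semiaxes of length at least $e^{-\ell_1}/\sqrt d$. So there is a subspace $V_A$ of dimension $d-g$ with
$$\operatorname{dist}(y,V_A)\le\sqrt d\,e^{\ell_1}|y|_A\quad\text{for all }y. \tag{4}$$
We show that $F=X_1\times Y$ contradicts Corollary 11.

Fix standard $\varepsilon,\theta'>0$. Suppose that a set $Y'$ lies within $e^{-\ell}$ of a union of $n$ subspaces of dimension $d-g$, where $\ell$ is infinite and $n$ is large and finite. Call $y\in Y'$ *poor* if
$$\mu\{x\in X_1\mid\langle x,y\rangle\le4e^{-\ell}\}<n^{-1/4}.$$
The pairs in $F$ with poor $y$ have probability less than $\theta'$. Otherwise Lemma 9, with the labels (2) for $y'=y$, would give $n^{-1/\Delta}=O(n^{-1/4})$. But $\Delta\ge200\alpha(g-1)\ge80$.

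Every set of positive measure has a subset $A$ of positive measure for which $\operatorname{st}(\Phi_\ell(A)/\ell)$ is within $\varepsilon/2$ of the infimum over such subsets. By Lemma 3, if the slab $|\langle x,y\rangle|\le4e^{-\ell}$ meets $A$ in positive measure, then $|y|_A\le4e^{-(1-\varepsilon)\ell}$. Cover $X_1$, up to measure $1/n$, by finitely many disjoint sets of this kind.

For almost every $y\in Y'$ that is not poor, the sets $A$ satisfying the last inequality have total measure at least $n^{-1/4}/2$. Select the sets hit by $\lfloor\sqrt n\rfloor$ random points, and apply (4). For a suitable selection we lose probability at most $2\theta'$ in all. We have then replaced $n$ by $\sqrt n$, and $\ell$ by $(1-\varepsilon)\ell-\ell_1-O(1)$.

If $\ell$ is $(H,\operatorname{st}\pi(F)/4)$-resolved, then (4) provides a starting set $Y'$ covering three quarters of $F$, with $n=e^H$ and with $\ell-\ell_1-O(1)$ in place of $\ell$. Perform $j$ steps with $\varepsilon=1/(10j)$ and small $\theta'$. For $\ell\ge10(j+1)\ell_1$, we obtain the property excluded by Corollary 11. ∎

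Call $\tau\ge0$ *negligible* if $\tau\le e^{-\ell}$ for all admissible $\ell$. Let $w\ge0$ be the largest integer for which, possibly after exchanging $X$ and $Y$, there are $w$-dimensional subspaces $W_x$ and a negligible $\tau$ such that the event
$$F_1=\{\|\Pi_{W_x}y\|\le\tau\}$$
has positive probability.

Within $F_1$, choose in the same way subspaces $W'_y$ of the largest possible dimension such that $\|\Pi_{W'_y}x\|$ has a negligible bound on an event of positive probability. Their dimension is at most $w$. On a smaller event $F_0$ of positive probability, the projections onto $W'_y$ are within $1/4$ of the projection onto a fixed subspace.

Let $E$ be the orthogonal complement of that subspace, and let $\pi_0$ be $\pi$ conditioned on $F_0$. Thus $\dim(\mathbb R^d/E)\le w$.

**Lemma 13.** *For every standard $\theta>0$ there is a finite partition of $X$ such that, for every map $\xi:Y\to E$, the sign of $\langle\cdot,\xi(y)\rangle$ is constant on $A(x)$ with $\pi_0$-probability at least $1-\theta$.*

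*Proof.* Zero values of $\xi$ are harmless, so consider unit vectors. Consider the internal set of those $\ell$ for which some $\xi$ gives
$$\pi_0\big(|\langle x,\xi(y)\rangle|\le e^{-\ell}\big)\ge\theta/3.$$
For no member of this set is $e^{-\ell}$ negligible, since $W'_y+\mathbb R\xi(y)$ would contradict maximality. Hence the set has an admissible upper bound. Fix an admissible $\ell$ above it.

By Lemma 12, outside $\pi_0$-probability $\theta/3$, the set $X$ is divided into finitely many parts, each within $e^{-\ell}/4$ of a subspace of dimension less than $g$. Project each part onto its subspace and subdivide it by (B), using $\mu$.

Suppose that $|\langle x,\xi(y)\rangle|>e^{-\ell}$ and the sign is not constant on $A(x)$. Then one of the hyperplanes $\langle\cdot,\xi(y)\rangle=\pm e^{-\ell}/2$ splits the projection of $A(x)$. Such pairs lie in $O(N)$ disjoint rectangles of total area at most $2N^{-1/g}$. Since $\alpha<(1-\alpha)/g$, their probability tends to $0$ as $N\to\infty$, by (1). ∎

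### 5.5 A partition with exponent $O(w)$

The next lemma shows that $Y$ can be partitioned as if it had dimension $O(w)$. Its proof depends on the relation being one-sided.

**Lemma 14.** *Let $\theta,\varepsilon>0$ be standard. There is a finite partition $\mathcal A$ of $X$ such that the following holds for all large finite $n$, all $\ell\ge1$ and all $\sigma\ge e^{-\ell}$. Put $\Lambda=2de^{\varepsilon\ell}$.*

*There are a partition $\mathcal B$ of $Y$ into at most $n$ classes, a set of good pairs in $\mathcal A\times Y$, and a set $D=\bigcup_{B\in\mathcal B}X_B\times B$ of area at most $n^{-1/(5w+5)}$, such that:*

*(a) $(A(x),y)$ is good with $\pi_0$-probability at least $1-\theta$;*

*(b) if $(A(x),y)$ is good, $\langle x,y\rangle<\sigma$ and $|x|_{B(y)}>\Lambda\sigma$, then $(x,y)\in D$.*

*Proof. Constants.* Choose $N$ so large that (B) applies in dimension $w$, and that $\varphi=(w+3)N^{-1/(w+1)}$ satisfies $2\sqrt\varphi\le N^{-1/(3w+3)}$. Put $\theta_1=\theta/50$ and $\theta_2=\theta_1/(2^{N+2}N)$.

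Let $s$ be a sample size that meets all half-spaces of measure $\theta_2$ with probability at least $1-\theta_1$. Choose $\rho>0$ with $2(2s\rho)^{1/4}\le1/N$. Take $\mathcal A$ from Lemma 13 with error $\theta_1/(s+1)^{w+2}$, and fix a point $x_A$ in each class.

*The tree.* Start with a finite partition of $Y$ within whose classes the $\pi_0$-distributions of $A(x)$ given $y$ differ by at most $\theta_1$ in the $1$-norm. Refine it through $T$ levels, where $T$ is maximal such that $N^T$ times the initial number of classes is at most $n$.

For a node $B$, let $\nu$ be the $\pi_0$-distribution of $y$ given $y\in B$. Nodes of probability zero are left undivided.

- If some $B'\subseteq B$ has $\nu(B')\ge\rho$ and $\Phi_\ell(B')\le\Phi_\ell(B)-\varepsilon\ell$, divide $B$ into $B'$ and its complement.
- Otherwise call $B$ *ordinary*. Divide it by (B), applied to the image of $\lambda(\cdot\mid B)$ in $\mathbb R^d/E$. Draw an independent sample $R_B$ of size $s$ from $\nu$.

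The expected number of nodes of the first kind on the branch of $y$ is at most $2d/(\rho\varepsilon)$. The last level is $\mathcal B$.

*Exceptional points.* Let $V_0$ be the space of affine functions whose linear part lies in $E^\perp$, and put $V_A=\langle x_A,\cdot\rangle+V_0$. At an ordinary node $B$, call a function $h$ *shallow* if $\nu(h<0)\le\theta_2$.

Fix $V\in\{V_0,V_A\}$ and a set $\mathcal S$ of children of $B$ whose relative $\lambda$-measure exceeds $N^{-1/(w+1)}$. An *edge* is a choice of one point from each member of $\mathcal S$ such that some shallow $h\in V$ is negative on all chosen points. Give the edges nonnegative weights of maximal total $\omega$, subject to a load of at most $\nu(z)$ on each point $z$.

Draw two edges independently according to these weights, with functions $h,h'$. The probability that $h$ is negative somewhere on the second edge is at most $\theta_2/\omega$. If $\omega>2\theta_2$, there are therefore edges with $h<0\le h'$ on the first and $h'<0\le h$ on the second. Then $h-h'\in V_0$ splits every member of $\mathcal S$, contrary to (B). So $\omega\le2\theta_2$.

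The fully loaded points meet every edge and have $\nu$-measure at most $N\omega$. Let $Z(A,B)$ be their union over all $V$ and $\mathcal S$. Then $\nu(Z(A,B))\le\theta_1$. Moreover, for each shallow $h\in V_0\cup V_A$, the children meeting $\{h<0\}\setminus Z(A,B)$ have relative $\lambda$-measure at most $N^{-1/(w+1)}$.

*Good pairs.* For each nonempty $I\subseteq R_B$ that is affinely independent modulo $E$, fix an affine map $\xi_I:\mathbb R^d\to E$ that vanishes on $I$ and whose linear part is the identity on $E$. A node $B\ni y$ is *good for $(A,y)$* if:

- it is ordinary, and every affine function nonnegative on $R_B$ is shallow;
- $y\notin Z(A,B)$;
- $\langle\cdot,\xi_I(z)\rangle$ has constant sign on $A$ for all $I$ and all $z\in R_B\cup\{y\}$.

By the choice of the initial partition, the second condition fails at a given level with probability at most $2\theta_1$. By Lemma 13, the third fails with probability at most $\theta_1$. So for large $T$, the expected fraction of bad levels is at most $5\theta_1$.

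Call $(A,y)$ *good* if at least $3T/4$ levels are good and $B(y)$ has $\pi_0$-probability at least $\theta_1/n$. By Markov's inequality, (a) holds with probability at least $1/2$ over the samples.

*Lists.* Fix $x\in A$ and an ordinary node $B$ with $\langle x,z\rangle\ge\sigma$ for all $z\in R_B$. The function $\langle x,\cdot\rangle-\sigma$ belongs to the polyhedron
$$\{h\in\langle x,\cdot\rangle+V_0\mid h\ge0\text{ on }R_B\}.$$
Each minimal face of this polyhedron contains a function $\langle x,\xi_I(\cdot)\rangle$. Hence $\langle x,\cdot\rangle-\sigma$ is a convex combination of at most $w+2$ such functions, plus a function $h_0\in V_0$ that is nonnegative on $R_B$.

Replace $x$ by $x_A$ in these functions, include $h_0$, and keep the shallow ones. *List* the children in which one of them is negative outside $Z(A,B)$. The listed children have relative $\lambda$-measure at most $\varphi$. If $B$ is good for $(A,y)$ and $\langle x,y\rangle<\sigma$, the replacement preserves the signs on $R_B\cup\{y\}$. The child containing $y$ is then listed.

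Let $D_1$ consist of the pairs $(x,y)$ whose branch enters a listed child at least $T/2$ times. Its area is at most $2^T\varphi^{T/2}\le N^{-T/(3w+3)}$.

Let $D_2$ consist of the pairs for which $B(y)$ has probability at least $\theta_1/n$, $|x|_{B(y)}>\Lambda\sigma$, and more than $T/4$ ordinary nodes on the branch have a sample point $z$ with $\langle x,z\rangle<\sigma$. At each ordinary node of such a branch, Lemma 3 gives $\nu(|\langle x,\cdot\rangle|\le\sigma)<\rho$. For almost every $x$, the set $\{\langle x,\cdot\rangle\le0\}$ is $\nu$-null. Since the samples are independent, $D_2$ has expected area at most $2^T(2s\rho)^{T/4}\le N^{-T}$, up to an infinitesimal.

Fix samples for which (a) holds and $a(D_2)\le3N^{-T}$. Then $D=D_1\cup D_2$ satisfies (b) and has the required area. ∎

### 5.6 Completion of the induction

**Lemma 15.** *Let $\theta,\varepsilon>0$ be standard, $n$ finite and sufficiently large, and $\ell$ admissible. Put $\Lambda=2de^{\varepsilon\ell}$. For every partition of $Y$ into at most $n^2$ classes $P(y)$, there is a partition into at most $n$ classes $B(y)$ with*
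$$\pi_0\big(|x|_{P(y)}\le e^{-\ell},\ |x|_{B(y)}>5\Lambda^3e^{-\ell}\big)\le4\theta .$$

*Proof.* Apply Lemma 14 with $\sigma=5\Lambda e^{-\ell}$. If $w\le1$, then (1) gives $\pi_0(D)\to0$ as $n\to\infty$, and the assertion follows. Let $w\ge2$.

Discard a null set of $y$ so that, for each remaining $y$, the set $\{x\mid\langle x,y\rangle\le0\}$ is $\mu$-null. Classify the remaining $y$ by $P(y)$, by $B(y)$, and by the set of $A$ for which $(A,y)$ is good. There are at most $n^4$ classes.

Say that $x$ *serves* a class if it is paired with one of its members in the support of $\pi_0$. By (1), the classes served by a set of $\mu$-measure below $n^{-12\alpha}$ have total probability at most $\theta$. Discard them. By random sampling, some $n^{13\alpha}$ points serve all other classes.

In each of these classes choose a representative paired with one of the selected points, and let $y'$ be the representative of $y$. Since $F_0\subseteq F_1$, each $y'$ is within $e^{-\ell}$ of one of $n^{13\alpha}$ subspaces of dimension $d-w$. Discard also the null set of $x$ that have a nonpositive product with some representative.

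Suppose the assertion fails. Then the event in question has a part $F$ of $\pi_0$-probability at least $\theta/|\mathcal A|$ on which nothing was discarded, $(A(x),y)$ is good, and $x$ lies in a single class of $\mathcal A$. Apply Lemma 9, with $X'$ and the $Y_j$ taken from the projections of $F$, with the labels (2), and with $\Psi=\Phi_\ell/(\varepsilon\ell)$. Here $d'=d-w+1$. We obtain rectangles of total area $\Omega(n^{-13\alpha/\Delta})$.

Consider one of them, $R=A_R\times B_R$. By Lemmas 3 and 9(b), if a slab $|\langle x,u\rangle|\le t$ with $t\ge e^{-\ell}$ has $\pi_R$-probability at least $c_1$, then $|u|_{A_R}<\Lambda t$.

By Lemma 9(a), a set of $y$ of $\pi_R$-probability at least $c_1$ has the property that $0<\langle x,y'\rangle\le4e^{-\ell}$ for a set of $x$ of marginal probability at least $c_1$. For such $y$, it follows that $\langle x,y'\rangle<\sigma$ on all of $A_R$.

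Each such $y$ occurs in a pair of $F\cap R$, so some $y''\in B(y)$ has $|y''|_{A_R}>\Lambda^2\sigma$. Hence $|\langle x,y''\rangle|>\Lambda\sigma$ for a set of $x$ of marginal probability at least $1/2$. For these $x$, Lemma 14(b) gives $(x,y')\in D$, and therefore $(x,y)\in D$.

Thus $\nu_R(D)\ge c_1/2$ for every $R$. Lemma 9(c) now yields
$$n^{-13\alpha/\Delta}=O\big(n^{-1/(5w+5)}\big).$$
This is false for large $n$, because $\Delta\ge200\alpha(w-1)>65\alpha(w+1)$. ∎

*Proof of Proposition 8.* Suppose that $\ell$ is $(H,\operatorname{st}\pi(F_0)/4)$-resolved. Apply Lemma 15 $j$ times, with $\varepsilon=1/(10j)$ and $\theta=1/(16j)$. Each application halves the logarithm of the number of classes and replaces $\ell$ by $(1-3\varepsilon)\ell-O(1)$.

For large $H$ and $\ell$, we obtain a partition into at most $\exp(2^{-j}H)$ classes such that $|x|_{B(y)}\le e^{-\ell/2}$ with $\pi_0$-probability greater than $1/3$. Whenever this inequality holds, $B(y)$ lies in a slab of width $e^{-\ell/2}$. So $F_0$ has the property excluded by Corollary 11. This contradiction completes the induction. ∎

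## 6 A lower bound

An *LP oracle* receives a polyhedral convex function on $\mathbb R^q$. It returns a minimizer $y$ over $Q$, and a subgradient $z$ at $y$ such that $z^\top y'\ge z^\top y$ for all $y'\in Q$. The scalarizations of [7] and the linear programs of Algorithm 1 are of this form. The construction below squares a lattice incidence relation, as in Erickson's lower bound for half-space emptiness [10].

**Theorem 16.** *There is an absolute constant $c>0$ such that the following holds for every large fixed $q$ and all large $K$. Consider a randomized algorithm that knows $f$ and $L$, accesses $Q$ only through an LP oracle, and always returns an optimal point. It needs $K^{c\sqrt q}$ calls in expectation on some instance with concave $f$, $L=O(\log K)$ and a certificate of size at most $K$.*

*Proof.* Let $n$ be maximal with $(n+1)(n+2)/2<q$. Put $r=\lfloor n/2\rfloor$, $h=\lfloor(K/2)^{1/3}\rfloor$ and
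$$U=\{1\}\times\{-h,\dots,h\}^n,\qquad V=\{-nh^2,\dots,nh^2\}\times\{-h,\dots,h\}^n .$$
Our points are pairs $(Y,s)$ of a symmetric matrix of order $n+1$ and a scalar. Any further coordinates are fixed at zero.

For $u\in U$, let $Y_u=uu^\top-h^{-5}I$, and let $G_u$ be the average of $vv^\top$ over all $v\in V$ orthogonal to $u$. Define
$$f(Y,s)=\min_{u\in U}\langle G_u,Y\rangle+h^{-6}s.$$
Then $f(Y_u,1)<0$. Let $Q_0$ be the convex hull of the origin and all averages of $r$ points $(Y_u,1)$ with linearly independent $u$. Three facts are needed.

1. *Each point of $Q_0$ violates $v^\top Yv\ge0$ for at most a fraction $(q+1)h^{-r}$ of $V$.* By integrality, one of the averages violates it only if $v$ is orthogonal to all its $r$ vectors. Now use Carathéodory's theorem.

2. *An inequality valid for $Q_0$ cuts off $(Y_u,1)$ for at most a fraction $h^{-r}$ of $U$.* Indeed, these $u$ span fewer than $r$ dimensions.

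3. *If $\langle G_u,Y\rangle<0$, then $v^\top Yv<0$ for a fraction $\Omega(h^{-2})$ of $V$.* The event $v\perp u$ has probability $1/(2nh^2+1)$. On it, the last $n$ coordinates of $v$ are uniform, and $v^\top Yv$ is a quadratic polynomial in them. The $L_2$- and $L_4$-norms of such polynomials are equivalent, uniformly in $h$. So the polynomial is at most its mean with probability bounded away from zero.

Let $R$ be a random sample of $h^3$ vectors from $V$, and put
$$Q_R=Q_0\cap\{v^\top Yv\ge0\text{ for all }v\in R\},\qquad Q_u=\operatorname{conv}\big(Q_0\cup\{(Y_u,1)\}\big).$$
All these polytopes have $L=O(\log h)$.

By fact 3 and (A), with probability at least $3/4$ the sampled inequalities imply $\langle G_u,Y\rangle\ge0$ for all $u$. Together with $|Y_{ij}|\le2h^2s$ and the equations for the unused coordinates, they then form a certificate for $Q_R$ of size at most $K$. The only optimal point of $Q_R$ is the origin, which is not optimal for any $Q_u$.

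Fix the random choices of the algorithm, and answer its first $T=\lfloor h^{r-3}/(4q+4)\rfloor$ calls by a fixed oracle for $Q_0$. By fact 2, all answers are correct for some $Q_u$. By fact 1, with probability at least $1/2$ they are all correct for $Q_R$, and $Q_R$ has the above certificate. The algorithm therefore cannot have stopped. Averaging over its random choices gives an instance $Q_R$ with at least $T/2=K^{\Omega(\sqrt q)}$ expected calls. ∎

## 7 Conclusion

The algorithms of [7] and [23] save work by stopping early, but their cost is not controlled by the number of cuts that stopping requires. Algorithm 1 has such a guarantee. It solves (QCP) exactly with $K^{O(\sqrt q)}L$ linear programs, and the order of the exponent cannot be improved in the oracle model. In contrast to [19], no scaling or monotonicity property of $f$ is assumed.

Theorem 6 replaces the linear exponents of [6, 12] for half-spaces by $O(\sqrt q)$, for arbitrary real data. This order is also optimal, since a smaller one would contradict Theorem 16 through the proof of Theorem 4.

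The results are asymptotic. The multiplicative constants come from a compactness argument and are not explicit, and the factor $20$ has not been optimized. The square-root exponent counts linear programs. The total running time includes vertex enumeration and has a larger exponent.
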